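\documentclass[twocolumn,aps,prx]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\newcommand{\plaind}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{From Fertile Particles to Neuronal Spikes -- A Short Derivation of the Steady-State Spike Statistics of Pumped Binary Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pausch proposed to infer the criticality of neuronal activity from inter-spike intervals, by reading spikes as the particle creations of a continuous-time branching process with immigration. His method rests on the steady-state interval moments for subcritical binary branching with constant rates. He obtained them from a field theory and a sum over the unobserved extinctions between two spikes.

This article derives these spike statistics, for the same model, from one detailed-balance equation. If the fate of each particle is drawn at its creation, then \textit{the number of particles that are going to branch stays constant between spikes}, and this number is itself a birth-and-death chain. The inter-spike interval is therefore an explicit mixture of exponentials. Its moments and the phase space boundaries can be read off. A separate argument proves that, for non-zero branching and immigration rates, Pausch's moment-ratio map is one-to-one, as he observed numerically, and determines its range.
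\end{abstract}

\maketitle

\section{Introduction}
Neuronal avalanches are usually extracted from spike recordings with the help of a time bin, and the resulting statistics change with its width.\cite{Beggs2003} Pausch \cite{Pausch2021} avoided this choice by working with the \textit{pumped branching process}, a continuous-time branching process with immigration in which every particle creation counts as a spike. His main mathematical result is the steady-state spike statistics of this process: an exact expression for every moment of the inter-spike interval (ISI), and the limits that the coefficient of variation and two moment ratios approach for weak and for strong pumping.

The original derivation finds the factorial cumulants of the particle number $N$ from Feynman diagrams, using propagators from \cite{GarciaMillan2018}, and converts them into the distribution of $N$. This distribution is reweighted twice, first to events and then to spikes. Finally, the waiting time for the next spike is summed over all sequences of extinctions that can precede it.

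Shorter routes are available for parts of this calculation. The negative binomial law of $N$ is classical and follows from detailed balance.\cite{Kendall1949,Kelly1979} Daw and Pender give the generating function of the number of creations in a time window.\cite{Daw2018} Related counting and interval statistics have long been studied for neutrons and photons.\cite{Babala1967,Shepherd1981} Clifford and Wei identified the extinction times as a Cox process,\cite{Clifford1993} and time reversal carries this over to the creation times. A closed form for the ISI distribution is within reach of these methods, and no priority is claimed for it here.

However, even with the shortest textbook argument at every point, a derivation based on $N$ has three stages. Only the first has a counterpart in this article:
\begin{enumerate}
\item A steady state has to be found. Here it is found by detailed balance, but for the number of particles that are going to branch, Secs.~\ref{sec-fertile} and~\ref{sec-steady}.
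\item The waiting time for a spike has to be calculated for a population that shrinks during the wait. Here the relevant population is constant during the wait, so the waiting time is exponential.
\item That result has to be averaged over the states entered at spikes, which must be separated from those entered at extinctions. Here every step of the chain is a spike, so the steady state already is the required weight, Sec.~\ref{sec-spike}.
\end{enumerate}

Classifying particles by their future is an old device in the theory of branching processes.\cite{Athreya1972} The version used here removes the leaves of the family trees, and the squared probabilities it produces are familiar from the pruning of binary Galton--Watson trees.\cite{Burd2000} Fertile and sterile events also appear, as a modelling assumption, in recent work on Hawkes processes.\cite{Sornette2026} The aim of the article is to show that this device reduces the spike statistics to a steady-state calculation. The relaxation behavior, the avalanche statistics and the data analysis of \cite{Pausch2021} are not revisited.

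The model and the theorem are stated in Sec.~\ref{sec-model}. The derivation of the ISI distribution and all its moments consists of Secs.~\ref{sec-fertile}, \ref{sec-steady} and~\ref{sec-spike}. The event distribution is a by-product, Sec.~\ref{sec-event}, and the phase space boundaries follow in Secs.~\ref{sec-cv} and~\ref{sec-map}. Appendix~\ref{app-form} recovers the form in which Pausch wrote the moments. Appendices~\ref{app-injective} and~\ref{app-range} go beyond his results and are not needed for the theorem: they show that the moment-ratio map is invertible and find its range.

\section{Pumped branching}
\subsection{Model}\label{sec-model}
Particles are created spontaneously at the times of a Poisson process with rate $\gamma>0$. Independently of everything else, each particle lives for an exponential time with rate $s>0$. It then goes extinct with probability $p_0$, or is replaced by two new particles with probability $p_2=1-p_0$. Spontaneous creations and branchings are \textit{spikes}. Spikes and extinctions together are \textit{events}. The intervals between consecutive spikes and consecutive events are denoted by $T_s$ and $T_e$.

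Throughout, $0<p_2<p_0$, so that the process is subcritical. (For $p_2=0$, the spikes are just the Poisson process of spontaneous creations.) As in \cite{Pausch2021}, let $r=s(p_0-p_2)$, so that $0<r/s<1$. It is convenient to write
\begin{align}
a&=\frac{\gamma}{sp_2},&\rho&=\frac{p_2}{p_0},\\
\lambda_k&=\gamma+sk,& R&=\frac{1}{1-\rho}=\frac{r+s}{2r}.
\end{align}
For $0<\theta<1$, the negative binomial distribution
\begin{align}\label{eq-nb}
\pi_\theta(k)=(1-\theta)^a\,\frac{a(a+1)\cdots(a+k-1)}{k!}\,\theta^k
\end{align}
on $k\ge0$ has generating function $[(1-\theta)/(1-\theta z)]^a$, mean $a\theta/(1-\theta)$ and variance $a\theta/(1-\theta)^2$.

Steady-state probabilities and expectations are long-run averages, over time, over events or over spikes, along one recording that starts with any finite number of particles. Their almost sure existence is part of the proof. Let $P(N=m)$ be the fraction of time spent with $m$ particles, $f(m)$ the fraction of events that lead to $m$ particles, and $f_\uparrow(m)$ the fraction of spikes that do so. The observables used in \cite{Pausch2021} are the coefficient of variation $c_V$ of $T_s$ and the ratios
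\begin{align}
X=\frac{\E[T_s^3]}{\E[T_s]^3}-6,\qquad Y=\frac{\E[T_s^4]}{\E[T_s^2]^2}-6.
\end{align}

\medskip
\noindent\textbf{Theorem.} \textit{Let $\gamma,s>0$ and $0<p_2<p_0$. The following holds in the steady state, for all integers $n\ge1$.}

(i) \textit{The distribution and the moments of the ISI are}
\begin{align}
P(T_s>t)&=\frac{1}{\gamma R}\sum_{k=0}^\infty\pi_{\rho^2}(k)\,\lambda_k e^{-\lambda_kt},\label{eq-law}\\
\E[T_s^n]&=\frac{n!}{\gamma R}\sum_{k=0}^\infty\frac{\pi_{\rho^2}(k)}{\lambda_k^{\,n-1}}.\label{eq-moments}
\end{align}

(ii) \textit{The particle number satisfies $P(N=m)=\pi_\rho(m)$ and}
\begin{align}
f(m)&=\frac{r}{\gamma(r+s)}\,\lambda_m\pi_\rho(m),\label{eq-f}\\
f_\uparrow(m+1)&=2f(m)\,\frac{\gamma+sp_2m}{\lambda_m}.\label{eq-fup}
\end{align}
\textit{The moments in Eq.~\eqref{eq-moments} can also be written as}
\begin{align}\label{eq-pausch-sum}
\E[T_s^n]=\sum_{m=1}^\infty f_\uparrow(m)M_n(m),
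\end{align}
\textit{where $M_n(m)=\E[T_s^n|N=m]$ equals}
\begin{align}\label{eq-pausch-cond}
\sum_{\ell=0}^m(\gamma+sp_2\ell)\left(-\frac{\partial}{\partial\gamma}\right)^{\!n}\left(\frac{1}{\lambda_\ell}\prod_{k=\ell+1}^m\frac{sp_0k}{\lambda_k}\right).
\end{align}

(iii) \textit{Fix $r/s$. As $\gamma/s\to0$,}
\begin{align}
\gamma^n\E[T_s^n]&\to n!/R,& c_V&\to\sqrt{s/r},\label{eq-limit1}\\
X&\to6(R^2-1),& Y&\to6(R-1).\label{eq-limit2}
\end{align}
\textit{As $\gamma/s\to\infty$, $c_V\to1$ and $(X,Y)\to(0,0)$, and any fixed number of consecutive intervals, divided by $\E[T_s]$, converge in distribution to those of a unit-rate Poisson process.}
\medskip

Parts (ii) and (iii) are Pausch's results. Part (i) is the form in which the present argument delivers the spike statistics.

\subsection{Fertile particles}\label{sec-fertile}
Whether a particle ends by branching or by extinction is independent of its lifetime. The process is therefore unchanged if this choice is made when the particle is created. Call a particle \textit{fertile} if it is going to branch and \textit{sterile} otherwise. Each particle, including both products of a branching, is fertile with probability $p_2$, independently of all others. Let $F(t)$ be the number of fertile particles.

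A sterile particle causes no further spike and has no offspring, so it can be ignored. What remains are fertile particles with independent exponential lifetimes. If $F=k$, the next spike occurs with rate $\gamma+sk=\lambda_k$, and $F$ \textit{does not change until then}.

What happens to $F$ at a spike? It increases if a spontaneously created particle is fertile, or if both products of a branching are. It decreases if both products of a branching are sterile. Hence
\begin{align}\label{eq-F-rates}
\begin{split}
k\to k+1&\quad\text{with rate }\gamma p_2+skp_2^2=sp_2^2(a+k),\\
k\to k-1&\quad\text{with rate }sp_0^2k,
\end{split}
\end{align}
and all other spikes leave $F$ unchanged.

\subsection{Steady state}\label{sec-steady}
Consider a Markov chain on $\{0,1,\dots\}$ that, in state $k$, makes a step with rate $\lambda_k$. Steps go up with rate $b(a+k)$, down with rate $dk$, and otherwise stay at $k$. Assume $0<\theta=b/d<1$. Eq.~\eqref{eq-nb} gives
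\begin{align}\label{eq-balance}
\pi_\theta(k)\,b(a+k)=\pi_\theta(k+1)\,d(k+1).
\end{align}
The states after successive steps form an irreducible discrete-time chain, which moves up and down with probabilities $b(a+k)/\lambda_k$ and $dk/\lambda_k$. Eq.~\eqref{eq-balance} says that this chain is in detailed balance with the probability distribution
\begin{align}\label{eq-w}
w_\theta(k)=\frac{\lambda_k\pi_\theta(k)}{\nu_\theta},\qquad\nu_\theta=\gamma+\frac{sa\theta}{1-\theta}.
\end{align}
Given the sequence of states, the times between steps are independent and exponential with the corresponding rates $\lambda_k$. In the steady state, the time $T$ between steps thus satisfies
\begin{align}\label{eq-mixture}
\begin{split}
P(T>t)&=\sum_{k=0}^\infty w_\theta(k)e^{-\lambda_kt},\\
\E[T^n]&=n!\sum_{k=0}^\infty w_\theta(k)\lambda_k^{-n}.
\end{split}
\end{align}
The moments are finite because $\lambda_k\ge\gamma$. The fraction of time spent in state $k$ is proportional to $w_\theta(k)/\lambda_k$, so it equals $\pi_\theta(k)$.

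That these stationary values are the long-run averages is the usual ergodic theorem. An irreducible chain with a stationary probability distribution $w$ is recurrent, and it visits $k$ on average $w(k)/w(0)$ times per excursion from $0$ (\cite{Norris1997}, Sec.~1.7). The excursions, together with their waiting times, are independent and identically distributed. The strong law of large numbers, applied to sums over excursions, then gives almost sure convergence from any initial state. It also shows that steps cannot accumulate in finite time.

\section{Relation to spike recordings}
\subsection{Event distribution}\label{sec-event}
The particle number $N$ is a chain of the type in Sec.~\ref{sec-steady}, with $(b,d)=(sp_2,sp_0)$, and its steps are the events. Here $\theta=\rho$ and $\nu_\rho=\gamma(r+s)/r$. This gives $P(N=m)=\pi_\rho(m)$ and $f=w_\rho$, which is Eq.~\eqref{eq-f}. The distribution and moments of $T_e$ are given by Eq.~\eqref{eq-mixture}.

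A fraction $f(m)(\gamma+sp_2m)/\lambda_m$ of the events lead from $m$ to $m+1$. Every event changes $N$, so by detailed balance half of all events are spikes. This proves Eq.~\eqref{eq-fup}.

\subsection{Spike distribution}\label{sec-spike}
By Eq.~\eqref{eq-F-rates}, the fertile number $F$ is a chain of the type in Sec.~\ref{sec-steady}, with $(b,d)=(sp_2^2,sp_0^2)$, and \textit{its steps are exactly the spikes}. Now $\theta=\rho^2$ and, since $p_0^2-p_2^2=p_0-p_2$,
\begin{align}
\nu_{\rho^2}=\gamma+\frac{\gamma p_2}{p_0-p_2}=\gamma R.
\end{align}
With these values, Eq.~\eqref{eq-mixture} becomes Eqs.~\eqref{eq-law} and~\eqref{eq-moments}. This proves part (i).

In words, inter-spike intervals obey the same formula as inter-event intervals, with $\rho$ replaced by $\rho^2$. The mean is $\E[T_s]=1/(\gamma R)$, and each higher moment is a single series of positive terms. Conditioning on $N$ instead of $F$ gives the longer expression in Eqs.~\eqref{eq-pausch-sum} and~\eqref{eq-pausch-cond} for the same moments, see Appendix~\ref{app-form}, which completes part (ii).

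\subsection{Coefficient of variation}\label{sec-cv}
Let $F$ have the distribution $\pi_{\rho^2}$, and define the normalized spike rate and its inverse moments,
\begin{align}
W=\frac{\gamma+sF}{\gamma R},\qquad\mu_j=\E[W^{-j}].
\end{align}
The mean and variance of $\pi_{\rho^2}$ give
\begin{align}\label{eq-W}
\E[W]=1,\qquad\mathrm{Var}(W)=\frac1a,
\end{align}
and $1/W\le R$, with equality exactly when $F=0$. Eq.~\eqref{eq-moments} now reads
\begin{align}\label{eq-mu}
\E[T_s^n]=\frac{n!\,\mu_{n-1}}{(\gamma R)^n},\qquad\text{so}\qquad c_V^2=2\mu_1-1.
\end{align}

Fix $r/s$, and hence $\rho$ and $R$. If $\gamma/s\to0$, then $a\to0$ and $P(F=0)=(1-\rho^2)^a\to1$. If $\gamma/s\to\infty$, then $a\to\infty$ and $W\to1$ in probability by Eq.~\eqref{eq-W}. Since $1/W$ is bounded,
\begin{align}\label{eq-mu-limits}
\lim_{\gamma/s\to0}\mu_j=R^j,\qquad\lim_{\gamma/s\to\infty}\mu_j=1.
\end{align}
As $2R-1=s/r$, this proves Eq.~\eqref{eq-limit1} and the limit $c_V\to1$.

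For the Poisson limit, measure time in units of $\E[T_s]$. By Eq.~\eqref{eq-w}, the rate of any one interval then differs from $1$ on average by $\E[W|W-1|]\le\sqrt{(1+1/a)/a}$, which tends to $0$. Consecutive intervals are independent exponentials given their rates, so they converge jointly to independent unit exponentials.

The two limits are also bounds. Since $W$ is not constant, Jensen's inequality and $1/W\le R$ give $1<\mu_1<R$. Thus, for all parameters of the theorem,
\begin{align}
1<c_V<\sqrt{s/r}.
\end{align}

\subsection{The moment-ratio map}\label{sec-map}
Put $x=1+X/6$ and $y=1+Y/6$. By Eq.~\eqref{eq-mu},
\begin{align}\label{eq-xy}
x=\mu_2,\qquad y=\frac{\mu_3}{\mu_1^2}.
\end{align}
Eq.~\eqref{eq-mu-limits} gives $(x,y)\to(R^2,R)$ for weak pumping and $(x,y)\to(1,1)$ for strong pumping. This completes the proof of the theorem.

The weak-pumping limits trace out Pausch's phase space boundary $y=\sqrt x$. Can any parameters lead to a point below it? Jensen's inequality gives $1<\mu_1<\mu_2^{1/2}<\mu_3^{1/3}$, hence $\mu_1^2\mu_2^{1/2}<\mu_3$. Therefore
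\begin{align}\label{eq-lower}
x>1,\qquad y>\sqrt x
\end{align}
for all parameters of the theorem.

Two further questions are left open in \cite{Pausch2021}. The invertibility of the map is inferred there from computed level sets, and no boundary is found for small $X$ and large $Y$. Eq.~\eqref{eq-xy} allows both to be settled. For $x>1$, let $\alpha>2$ be the unique solution of
\begin{align}\label{eq-alpha}
x=\frac{\alpha^2}{(\alpha-1)(\alpha-2)}.
\end{align}
If $\alpha>3$, that is $X<21$, define
\begin{align}\label{eq-ystar}
y_*(x)=\frac{\alpha(\alpha-1)}{(\alpha-2)(\alpha-3)},
\end{align}
and otherwise let $y_*(x)=\infty$. Then \textit{the map $(r/s,\gamma/s)\mapsto(x,y)$ is a bijection from $(0,1)\times(0,\infty)$ onto the region}
\begin{align}\label{eq-range}
x>1,\qquad\sqrt x<y<y_*(x).
\end{align}
This is proved in Appendices~\ref{app-injective} and~\ref{app-range}. The upper boundary is approached at criticality, $r/s\to0$. Since $\E[T_s]=1/(\gamma R)$ then fixes the time scale, the first four moments of the ISI determine $r$, $s$ and $\gamma$. These statements concern the exact steady-state moments. Estimates from a finite recording can fall outside the region through sampling error.

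\section{Conclusion}
The inter-spike interval of pumped binary branching looks complicated when it is described in terms of the particle number, because extinctions change that number without being observed. In terms of the fertile particles, nothing happens between spikes. One detailed-balance equation then yields the ISI distribution and all its moments, throughout the subcritical regime. The same representation shows that the phase space boundaries of \cite{Pausch2021} are strict bounds, and that the moment-ratio map identifies the parameters uniquely.

The argument uses binary branching to ensure that $F$ changes by at most one at each spike. For other offspring distributions the number of fertile particles is still constant between spikes, but its steady state is no longer given by Eq.~\eqref{eq-balance}.

\appendix
\section{The moments conditioned on the particle number}\label{app-form}
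The spikes that occur in an empty system cut the recording into independent, identically distributed cycles. By the strong Markov property of $N$, each spike that leads to $m$ particles contributes on average $M_n(m)$ to the sum of $T_s^n$ over a cycle. The law of large numbers gives Eq.~\eqref{eq-pausch-sum}.

Eq.~\eqref{eq-pausch-cond} follows from Pausch's conditioning on the first event, written here for the Laplace transform $u_m(z)=\E[e^{-zT_s}|N=m]$. The first event is a spike or an extinction, so
\begin{align}
(\lambda_m+z)u_m=\gamma+sp_2m+sp_0m\,u_{m-1},
\end{align}
where the last term is absent for $m=0$. Iterating,
\begin{align}
u_m(z)=\sum_{\ell=0}^m\frac{\gamma+sp_2\ell}{\lambda_\ell+z}\prod_{k=\ell+1}^m\frac{sp_0k}{\lambda_k+z}.
\end{align}
The variable $z$ occurs only in the denominators, in the combination $\gamma+z$. Applying $(-\partial/\partial z)^n$ at $z=0$ therefore gives Eq.~\eqref{eq-pausch-cond}.

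\section{Invertibility of the moment-ratio map}\label{app-injective}
The pairs $(r/s,\gamma/s)$ correspond one-to-one to the pairs $(a,\rho)\in(0,\infty)\times(0,1)$. The idea is that two different Laplace transforms $L(t)=\E[e^{-tW}]$ cross at most once for $t>0$. Comparing moments by counting crossings is a classical technique.\cite{Karlin1963} The transform determines the inverse moments through
\begin{align}\label{eq-mu-L}
\mu_j=\frac{1}{(j-1)!}\int_0^\infty t^{j-1}L(t)\,\plaind t,\qquad j\ge1.
\end{align}
With $c=s/(\gamma R)=(1-\rho^2)/(a\rho)$, the generating function of $\pi_{\rho^2}$ gives
\begin{align}
L_{a,\rho}(t)&=e^{-(1-\rho)t}\left(\frac{1-\rho^2}{1-\rho^2e^{-ct}}\right)^{a},\\
h(t)&:=-\frac{L'(t)}{L(t)}=1-\rho+\frac{ac\,\rho^2e^{-ct}}{1-\rho^2e^{-ct}}.\label{eq-h}
\end{align}
The function $h$ is positive and strictly decreasing, with $h(0)=1$. Differentiation gives $ah'=-(h-1+\rho)(h-1+1/\rho)$, that is,
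\begin{align}\label{eq-riccati}
h'=-\frac{h^2}{a}+\delta(1-h),\qquad\delta=\frac{(1-\rho)^2}{a\rho}.
\end{align}
For use in Appendix~\ref{app-range}, include $\rho=1$ through the pointwise limit $L_{a,1}(t)=(1+t/a)^{-a}$, with $\mu_j$ defined by Eq.~\eqref{eq-mu-L}. Then $h=1/(1+t/a)$ has the same properties, with $\delta=0$. The pair $(a,\delta)$ determines $(a,\rho)$.

Take two different parameter pairs with the same finite value of $x=\mu_2$, and mark the second by a tilde. Let $\Delta=\tilde h-h$ and $\kappa=(h+\tilde h)/\tilde a+\tilde\delta$. By Eq.~\eqref{eq-riccati},
\begin{align}
\Delta'+\kappa\Delta=h^2\left[\frac1a-\frac1{\tilde a}+(\tilde\delta-\delta)\frac{1-h}{h^2}\right].
\end{align}
The function $(1-h)/h^2$ is strictly increasing in $t$, and the constants $1/a-1/\tilde a$ and $\tilde\delta-\delta$ are not both zero. So the right-hand side has at most one zero.

Now apply Rolle's theorem twice. The function $\Delta(t)\exp\int_0^t\kappa$ vanishes at $0$, and its derivative has at most one zero. Hence $\Delta$ has at most one positive zero. The function $\ln(\tilde L/L)$ vanishes at $0$ and has derivative $-\Delta$. Hence $D=\tilde L-L$ has at most one positive zero.

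Since $\int_0^\infty tD\,\plaind t=\tilde\mu_2-\mu_2=0$, the function $D$ must change sign, and it does so at a single point $t_0>0$. Label the pairs so that $D>0$ for large $t$. Then $(t-t_0)D(t)>0$ for all positive $t\ne t_0$. Provided $\mu_3<\infty$, which holds whenever $\rho<1$,
\begin{align}
0&<\int_0^\infty(t-t_0)D\,\plaind t=t_0(\mu_1-\tilde\mu_1),\\
0&<\int_0^\infty t(t-t_0)D\,\plaind t=2(\tilde\mu_3-\mu_3).
\end{align}
Therefore $\tilde y>y$: \textit{at equal $x$, the transform that is eventually larger has the larger $y$.} In particular, two different subcritical parameter pairs never have the same $(x,y)$.

\section{Range of the moment-ratio map}\label{app-range}
Fix $x>1$ and let $\alpha$ be as in Eq.~\eqref{eq-alpha}. For $L_{\alpha,1}$, Eq.~\eqref{eq-mu-L} gives $\mu_j=\alpha^j/[(\alpha-1)\cdots(\alpha-j)]$ if $\alpha>j$, and $\mu_j=\infty$ otherwise. Its ratios are thus $(x,y_*(x))$. This transform decays as a power, whereas $L_{a,\rho}(t)\le e^{-(1-\rho)t}$. By Appendix~\ref{app-injective}, every pair with $\rho<1$ and $\mu_2=x$ has $y<y_*(x)$. Together with Eq.~\eqref{eq-lower}, this shows that the range lies in the region~\eqref{eq-range}.

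It remains to show that every point of the region is attained. At fixed $\rho$, Eq.~\eqref{eq-h} is a strictly decreasing function of $t/a$. So $L_{a,\rho}(t)=\exp(-\int_0^th)$ is strictly decreasing in $a$ for $t>0$. By Eq.~\eqref{eq-mu-limits}, $\mu_2$ therefore decreases strictly from $R^2$ to $1$ as $a$ runs through $(0,\infty)$. By dominated convergence, all $\mu_j$ are jointly continuous in $(a,\rho)$ for $\rho<1$. Hence, for each $\rho\in(1-x^{-1/2},1)$ there is a unique $a(\rho)$ with $\mu_2=x$, and both $a(\rho)$ and the corresponding $y$ are continuous in $\rho$.

At the lower end of this interval, $R\to\sqrt x$. The bound $1/W\le R$ gives $\mu_3\le Rx$ and $\mu_1\ge x/R$. Thus $\sqrt x<y\le R^3/x$, and $y\to\sqrt x$.

At the upper end, $\rho\to1$. Eq.~\eqref{eq-riccati} implies $(1/h)'\le1/a$, so $h\ge1/(1+t/a)$ and $L_{a,\rho}\le L_{a,1}$. For each fixed $a>2$, dominated convergence gives $\mu_2\to a^2/[(a-1)(a-2)]$. Monotonicity in $a$ then forces $a(\rho)\to\alpha$, and $L_{a(\rho),\rho}\to L_{\alpha,1}$ pointwise. For $\rho$ near $1$, these transforms are bounded by the integrable function $L_{2,1}$, so $\mu_1\to\alpha/(\alpha-1)$. Fatou's lemma, applied to $\mu_3$, now gives $\liminf y\ge y_*(x)$, also when $y_*(x)=\infty$.

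By the intermediate value theorem, $y$ takes every value strictly between $\sqrt x$ and $y_*(x)$.

\end{document}
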